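# Feasibility of Scaling for M-convex Sets: A Partition Criterion within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling an M-convex function by a factor $\alpha$ restricts it to one residue class modulo $\alpha$, and that class may miss the effective domain. We ask which bounded M-convex sets in $n$ variables meet every class, and answer the question up to a factor $O(\log n)$. Define the width of a partition of the variables as the largest range of a coordinate sum over a union of its blocks. It is necessary that every partition into $q$ blocks have width at least $\alpha(q-1)/6$, and it is sufficient that every such partition have width at least $76\alpha(q-1)\lceil\log_2 n\rceil$. Under the latter condition, a point in any prescribed class can be found in polynomial time from an oracle for the associated submodular function. The proof rests on a constant-factor min-max theorem for separating terminals under a symmetric submodular function. We also show that, for base polyhedra, partitions determine the Kannan–Lovász volume bound up to an absolute constant. The conjectured $O(\log n)$ bound of subspace flatness follows for this class.

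**Key words.** discrete convex function; scaling; base polyhedron; covering radius; symmetric submodular function

## 1 Introduction

The capacity scaling algorithm of Moriguchi and Murota [15] for M-convex submodular flows works with the functions $f^\alpha(x)=f(\alpha x)$. It assumes that $f$ is scalable, meaning that these functions are again M-convex, and it moves a feasible point to the origin beforehand. The origin matters. For another origin $b$, the function $f(b+\alpha x)$ may be identically $+\infty$, however large the domain of $f$ is.

This raises a question that precedes scalability: for which M-convex functions is the scaled problem feasible for *every* origin? Equivalently, which M-convex sets meet every residue class modulo $\alpha$?

Existing scaling methods avoid the question. Iwata [7] perturbs the submodular function before rounding it, and Harks [6] uses a similar device. The proximity theorem of Liu, Oki and Xu [11] for group-labeled matroid bases assumes that a base with an admissible label exists. An exact and efficient test for a given class cannot be expected. For $\alpha=2$ it would solve matroid parity, which needs exponentially many oracle calls [8].

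The answer is known up to a constant for the out-degree vectors of the orientations of a graph. Thomassen [18] proved that edge-connectivity depending only on $\alpha$ suffices, and L. M. Lovász, Thomassen, Wu and Zhang [13] reduced the requirement to $O(\alpha)$. Before that, logarithmic edge-connectivity was known to suffice for $\alpha=3$ [10]. No such criterion in terms of single cuts can hold for all M-convex sets, since it is wrong by a factor of order $n$ for a simplex.

For general convex bodies, Kannan and Lovász [9] bounded the covering radius from below by volumes of lattice projections. The subspace flatness conjecture asserts that their bound is accurate within a factor $O(\log n)$. The best general factor that we know of is $O(\log^3 n)$, due to Reis and Rothvoss [17].

Our aim is a combinatorial criterion for all bounded M-convex sets, scalable or not. We show that partitions of the ground set are the only obstructions, up to a factor $O(\log n)$ (Theorems 2.4 and 2.5). We do not know whether the logarithm is needed. It is not needed for graphs, where our bound is weaker than that of [13].

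We first prove that if each subset of a set of terminals can be cut off cheaply, then one cheap partition separates all the terminals. The loss is an absolute constant. The proof applies the linearity test and self-correction of Blum, Luby and Rubinfeld [2], in the Fourier form of Bellare et al. [1], to a family of minimum cuts. We then derive an algorithm that halves the number of uncontrolled coordinates in each round, in the spirit of the partial coloring method of discrepancy theory. Finally, we compare partitions with the volume bound of Kannan and Lovász.

## 2 M-convex Sets and Residue Classes

### 2.1 Base Polyhedra

Let $V$ be a set of $n\ge2$ elements, and put $L=\lceil\log_2 n\rceil$. We write $x(X)=\sum_{v\in X}x(v)$ and
$$H=\{x\in\mathbf R^V\mid x(V)=0\},\qquad H_{\mathbf Z}=H\cap\mathbf Z^V .$$
Throughout, $\rho:2^V\to\mathbf R$ is submodular with $\rho(\emptyset)=\rho(V)=0$, and
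$$K=\mathbf B(\rho)=\{x\in H\mid x(X)\le\rho(X)\ \ (X\subseteq V)\}$$
is its base polyhedron. The bounded M-convex subsets of $H$ are exactly the sets $B=K\cap\mathbf Z^V$ with $\rho$ integer-valued, and then $K$ is the convex hull of $B$ [16]. Any bounded M-convex set can be translated into $H$.

We use the standard description of coordinate projections of $K$.

**Lemma 2.1** ([4, 5]). *Let $Z$ be a proper subset of $V$. A vector $y\in\mathbf R^Z$ is the restriction of a point of $\mathbf B(\rho)$ if and only if*
$$-\rho(V\setminus X)\le y(X)\le\rho(X)\qquad(X\subseteq Z).$$
*If $\rho$ and $y$ are integral, the point can be chosen integral.*

### 2.2 Width of a Partition

The range of $x(X)$ over $K$ has length
$$\lambda(X)=\rho(X)+\rho(V\setminus X).$$
The function $\lambda$ is nonnegative, symmetric and submodular, with $\lambda(\emptyset)=\lambda(V)=0$. Base polyhedra add when their functions are added [5], so $K-K=\mathbf B(\lambda)$.

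Nonnegativity and submodularity give the first inequality below and its analogue for unions. Applying submodularity to $X$ and $V\setminus Y$ gives $\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y)$, and hence the second:
$$\lambda(X\cap Y)\le\lambda(X)+\lambda(Y),\qquad \lambda(X\triangle Y)\le\lambda(X)+\lambda(Y).\tag{2.1}$$

The next lemma is a form of the convexity of the Lovász extension [12].

**Lemma 2.2.** *Let $Z$ be a random subset of $V$, let $p(v)=\Pr[v\in Z]$, and let $0\le a<b\le1$. There exists $\theta\in(a,b)$ with*
$$\lambda(\{v\mid p(v)>\theta\})\le\frac{\mathrm E\,\lambda(Z)}{b-a}.$$

*Proof.* The greedy algorithm gives $z\in\mathbf B(\lambda)$ with $\langle p,z\rangle=\int_0^1\lambda(\{p>\theta\})\,d\theta$. We also have $\langle p,z\rangle=\mathrm E\,z(Z)\le\mathrm E\,\lambda(Z)$. Since the integrand is nonnegative, its average over $(a,b)$ is at most $\mathrm E\,\lambda(Z)/(b-a)$. □

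For a partition $P$ of $V$ into nonempty blocks, define its *width* by
$$\Lambda(P)=\max\{\lambda(X)\mid X\text{ is a union of blocks of }P\}.$$
For $x,y\in K$, take the union of the blocks on which $x-y$ has positive sum. This shows
$$\sum_{Y\in P}|x(Y)-y(Y)|\le2\Lambda(P).\tag{2.2}$$
Put
$$\Lambda_q=\min_{|P|=q}\Lambda(P)\quad(2\le q\le n),\qquad \tau=\max_{2\le q\le n}\frac{q-1}{\Lambda_q}.$$
Merging blocks does not increase the width, so $\Lambda_2\le\dots\le\Lambda_n$. Whenever $\tau$ or the covering radius is used, we assume $\Lambda_2>0$. This says that $K$ has nonempty interior in $H$.

### 2.3 Covering Problem

A *residue class* modulo an integer $\alpha\ge2$ is a set $b+\alpha H_{\mathbf Z}$ with $b\in H_{\mathbf Z}$. The continuous counterpart of meeting all classes is measured by the *covering radius*
$$\mu=\min\{r\ge0\mid rK+H_{\mathbf Z}=H\}.$$
Partitions give obstructions in both settings.

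**Lemma 2.3.** *Let $P$ have $q\ge2$ blocks. Then $\mu\ge(q-1)/(4\Lambda(P))$. If $\rho$ is integral and $B$ meets every class modulo $\alpha$, then $\Lambda(P)\ge\alpha(q-1)/6$.*

*Proof.* Put $m=\lfloor q/2\rfloor\ge(q-1)/2$. Choose one element from each of $2m$ blocks. Let $h\in H_{\mathbf Z}$ be $1$ on $m$ of these elements, $-1$ on the other $m$, and $0$ elsewhere.

Given $x\in\mu K$, there is $y\in\mu K$ with $y-x\in h/2+H_{\mathbf Z}$. Then $|x(Y)-y(Y)|\ge1/2$ for $2m$ blocks $Y$. By (2.2), $m\le2\mu\Lambda(P)$.

For the second claim, take $x,y\in B$ with $y-x\in\lfloor\alpha/2\rfloor h+\alpha H_{\mathbf Z}$. The same argument gives $\Lambda(P)\ge m\lfloor\alpha/2\rfloor\ge\alpha(q-1)/6$. □

Our main results, proved in Section 4, are approximate converses.

**Theorem 2.4.** *For every base polyhedron $K$ with $\Lambda_2>0$,*
$$\frac\tau4\ \le\ \mu\ \le\ 76\sum_{i=0}^{L-1}\frac{2^i}{\Lambda_{2^i+1}}\ \le\ 76L\tau .$$

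**Theorem 2.5.** *Let $\rho$ be integral and $\alpha\ge2$. Suppose that*
$$\Lambda(P)\ge76\,\alpha L\,(|P|-1)\qquad\text{for every partition }P\text{ of }V.\tag{2.3}$$
*Then $B$ meets every residue class modulo $\alpha$. Given an evaluation oracle for $\rho$, a point of $B$ in a prescribed class can be found in deterministic polynomial time.*

As an example, let $K$ be a translate of the simplex $\{x\ge0\mid x(V)=R\}$. Here $\Lambda_q=R$ for every $q$, and $\mu=(n-1)/R$. Single cuts detect only the lower bound $1/R$. The sum in Theorem 2.4 is geometric, so the theorem determines $\mu$ up to a constant in this case.

The covering radius also controls the value of the scaled problem.

**Corollary 2.6.** *Let $f$ be an M-convex function with effective domain $B$, and suppose $\varepsilon:=76\alpha L\tau\le1$. Then, for every $b\in H_{\mathbf Z}$,*
$$\min_{x\in\mathbf Z^V}f(b+\alpha x)\le\min_Bf+\varepsilon\Bigl(\max_Bf-\min_Bf\Bigr).$$

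*Proof.* Let $x_*$ minimize $f$. By Theorem 2.4, $\varepsilon\ge\alpha\mu$, and so $\varepsilon K+\alpha H_{\mathbf Z}=H$. Hence $(1-\varepsilon)x_*+\varepsilon y\in b+\alpha H_{\mathbf Z}$ for some $y\in K$. An M-convex function agrees at integer points with its convex extension to $K$ [16]. The bound follows by convexity. □

## 3 A Separation Theorem for Terminals

Let $W\subseteq V$ be a set of at least two *terminals*, and put
$$t(W)=\max_{S\subseteq W}\ \min\{\lambda(X)\mid X\cap W=S\}.$$
If each block of a partition $P$ contains exactly one terminal, then $t(W)\le\Lambda(P)$. For the reverse inequality, the difficulty is that the minimizers for different $S$ may treat the nonterminals in unrelated ways. We use a linearity test to select the elements that almost always follow one terminal, and then correct their exceptions.

**Theorem 3.1.** *There is a partition $P$ of $V$ with exactly one terminal in each block such that $\Lambda(P)\le38\,t(W)$.*

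*Proof.* Write $t=t(W)$. For $S\subseteq W$, the minimizers of $\lambda$ subject to $X\cap W=S$ are closed under intersection. Let $X_S$ be the smallest one, so that $\lambda(X_S)\le t$.

Suppose $S\subseteq S'$. The sets $X_S\cap X_{S'}$ and $X_S\cup X_{S'}$ meet $W$ in $S$ and $S'$, respectively. By submodularity, both are minimizers for their respective problems. Therefore
$$X_S\subseteq X_{S'}.\tag{3.1}$$

For $v\in V$, put $F_v(S)=-1$ if $v\in X_S$, and $F_v(S)=1$ otherwise. Let $R,R'$ be independent uniformly random subsets of $W$, and define
$$\hat F_v(T)=\mathrm E\bigl[F_v(R)(-1)^{|R\cap T|}\bigr]\qquad(T\subseteq W).$$
Then
$$F_v(S)=\sum_T\hat F_v(T)(-1)^{|S\cap T|},\qquad\sum_T\hat F_v(T)^2=1.$$
For a terminal $w$, the only nonzero coefficient is $\hat F_w(\{w\})=1$.

For any $v\in V$ and $w\in T$, we have
$$\hat F_v(T)=\tfrac12\,\mathrm E\Bigl[\bigl(F_v(R\setminus\{w\})-F_v(R\cup\{w\})\bigr)(-1)^{|R\cap(T\setminus\{w\})|}\Bigr].$$
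The difference in parentheses is nonnegative by (3.1). Consequently,
$$|\hat F_v(T)|\le\hat F_v(\{w\})\qquad(w\in T).\tag{3.2}$$

We first construct the blocks. Consider the random set
$$Z=X_R\triangle X_{R'}\triangle X_{R\triangle R'}.$$
By (2.1), $\lambda(Z)\le3t$. Orthogonality of the characters gives
$$p(v):=\Pr[v\in Z]=\frac{1-\mathrm E[F_v(R)F_v(R')F_v(R\triangle R')]}2=\frac{1-\sum_T\hat F_v(T)^3}2.$$
By Lemma 2.2 and the symmetry of $\lambda$, there is $\theta\in(0,1/10)$ such that $G=\{v\mid p(v)\le\theta\}$ satisfies
$$\lambda(G)\le30t.\tag{3.3}$$
Every terminal has $p(w)=0$ and belongs to $G$.

For $v\in G$ we have
$$\max_T\hat F_v(T)\ge\sum_T\hat F_v(T)^3>4/5.$$
Since the squares of the coefficients sum to one, there is a unique $T_v$ with $\hat F_v(T_v)>4/5$. Uniqueness and (3.2) force $|T_v|\le1$. Define
$$Y_w=\{v\in G\mid T_v=\{w\}\}\qquad(w\in W).$$
These sets are disjoint, and $w\in Y_w$.

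We next bound $\lambda$ on their unions. Fix $S\subseteq W$ and consider $Z_S=X_R\triangle X_{R\triangle S}$. Then $\lambda(Z_S)\le2t$, and
$$p_S(v):=\Pr[v\in Z_S]=\frac{1-\mathrm E[F_v(R)F_v(R\triangle S)]}2=\sum_{T:\ |T\cap S|\text{ odd}}\hat F_v(T)^2.$$
Let $v\in G$. If $v\in\bigcup_{w\in S}Y_w$, the last sum includes $T_v$, and $p_S(v)>16/25$. Otherwise it omits $T_v$, and $p_S(v)<9/25$. Hence
$$\bigcup_{w\in S}Y_w=G\cap\{v\mid p_S(v)>\theta'\}\qquad\text{for every }\theta'\in(9/25,\,16/25).$$
By Lemma 2.2, some such $\theta'$ has $\lambda(\{p_S>\theta'\})\le50t/7$. Together with (2.1) and (3.3), this gives
$$\lambda\Bigl(\bigcup_{w\in S}Y_w\Bigr)\le30t+\frac{50t}7\le38t.\tag{3.4}$$

Finally, fix a terminal $w_0$ and add all unassigned elements to $Y_{w_0}$. Every union of blocks of the resulting partition is either a set in (3.4) with $w_0\notin S$, or the complement of such a set. □

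## 4 A Halving Algorithm

### 4.1 Algorithm Description

Let $\emptyset\ne W\subseteq V$ and $\delta>0$. Call $U\subseteq W$ *$(W,\delta)$-free* if
$$\lambda(X)\ge\delta\,|X\cap U|\qquad\text{for all }X\subseteq V\text{ with }X\cap W\subseteq U.$$
The empty set is free, and subsets of free sets are free. The set $W$ itself is not free, because $\lambda(V)=0$.

The coordinates in a free set can be prescribed independently, while those outside $W$ stay fixed.

**Lemma 4.1.** *If $U$ is $(W,\delta)$-free, there exists $a\in K$ with the following property. For every $h\in[0,\delta]^U$, some $x\in K$ satisfies*
$$x=a\ \text{ on }V\setminus W,\qquad x=a+h\ \text{ on }U.\tag{4.1}$$
*If $\rho$ and $\delta$ are integral, then $a$ can be chosen integral, and so can $x$ for each integral $h$.*

*Proof.* Put $Z=(V\setminus W)\cup U$, a proper subset of $V$. Freeness and Lemma 2.1, applied to $\lambda$, give $z\in\mathbf B(\lambda)$ with $z=0$ on $V\setminus W$ and $z=\delta$ on $U$. Since $\mathbf B(\lambda)=K-K$, there is $a\in K$ with $a+z\in K$. For $X\subseteq Z$ we have
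$$-\rho(V\setminus X)\le a(X)\le a(X)+h(X\cap U)\le(a+z)(X)\le\rho(X).$$
Lemma 2.1 now gives $x$.

In the integral case, choose $z$ integral. The nonempty intersection $K\cap(K-z)$ of two integral base polyhedra contains an integer point [5], which we take as $a$. □

We call such a point $a$ an *anchor* for $U$. The algorithm takes a set $W$ with $|W|\ge2$ and positive numbers $\delta_1,\dots,\delta_\ell$, where $\ell=\lceil\log_2|W|\rceil$.

**Algorithm: halving**

**S0:** Set $W_\ell:=W$.

**S1:** For $j=\ell,\ell-1,\dots,1$, do the following.

> **1-1:** Find an inclusion-wise maximal $(W_j,\delta_j)$-free set $U_j$. Set $W_{j-1}:=W_j\setminus U_j$.
>
> **1-2:** If $|W_{j-1}|>2^{j-1}$, report failure and stop.
>
> **1-3:** Find an anchor $a_j$ for $U_j$.

**S2:** Output $(W_j,U_j,a_j)$ for $j=1,\dots,\ell$. □

Every $W_j$ is nonempty, and $|W_j|\le2^j$ at the start of round $j$. If the algorithm succeeds, then $W_0$ is a singleton and $U_1,\dots,U_\ell$ partition $W\setminus W_0$. The output does not depend on the residue class to be reached.

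### 4.2 Correctness and Time Complexity

Theorem 3.1 shows that a failure is always caused by a narrow partition.

**Lemma 4.2.** *If the algorithm fails in round $j$, then $\Lambda_q<76\,\delta_j(q-1)$ for $q=2^{j-1}+1$.*

*Proof.* Put $W'=W_{j-1}$, so that $|W'|\ge q$. The function
$$g(X)=\lambda(X)-\delta_j|X\cap W_j|$$
is submodular. Since $U_j$ is free, $g(X)\ge0$ whenever $X\cap W'=\emptyset$.

For each $w\in W'$, the set $U_j\cup\{w\}$ is not free. Thus there is a set $D_w$ with $D_w\cap W'\subseteq\{w\}$ and $g(D_w)<0$. Necessarily $D_w\cap W'=\{w\}$.

For $S\subseteq W'$, put $D_S=\bigcup_{w\in S}D_w$. If $w\in W'\setminus S$, then $D_S\cap D_w$ misses $W'$, and hence
$$g(D_S\cup D_w)\le g(D_S)+g(D_w)-g(D_S\cap D_w)<g(D_S).$$
By induction, $g(D_S)<0$ for every nonempty $S$. As $D_S\cap W'=S$, we obtain
$$t(W')<\delta_j|W_j|\le\delta_j2^j.$$
Theorem 3.1 gives $\Lambda_q\le\Lambda_{|W'|}<38\,\delta_j2^j=76\,\delta_j(q-1)$. □

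**Lemma 4.3.** *If the algorithm succeeds with $W=V$, then $\mu\le r:=\sum_{j=1}^L1/\delta_j$.*

*Proof.* Let $b\in H$. For $j=L,L-1,\dots,1$, we choose $x_j\in K$ as in (4.1), with anchor $a_j$. Given $x_L,\dots,x_{j+1}$, choose $h(v)\in[0,\delta_j)$ for each $v\in U_j$ so that
$$\sum_{i>j}\frac{x_i(v)}{\delta_i}+\frac{a_j(v)+h(v)}{\delta_j}+\sum_{i<j}\frac{a_i(v)}{\delta_i}-b(v)\in\mathbf Z.\tag{4.2}$$
For $i<j$ the set $U_j$ is disjoint from $W_i$. The later choices therefore satisfy $x_i=a_i$ on $U_j$.

It follows that $x=\sum_jx_j/\delta_j$ is congruent to $b$ modulo $1$ on $V\setminus W_0$. The same holds in the one remaining coordinate, because $x(V)=b(V)=0$. By convexity, $x\in rK$. □

*Proof of Theorem 2.4.* The first inequality is Lemma 2.3. Run the algorithm with $W=V$ and
$$\delta_j=\frac{\Lambda_{2^{j-1}+1}}{76\cdot2^{j-1}},$$
which is defined because $2^{L-1}<n$. Lemma 4.2 excludes failure, and Lemma 4.3 gives the second inequality. Each of the $L$ terms in the sum is at most $\tau$. □

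*Proof of Theorem 2.5.* Run the algorithm with $W=V$, with $\delta_j=\alpha L$ for every $j$, and with integral anchors. By (2.3) and Lemma 4.2, it succeeds.

Given $b\in H_{\mathbf Z}$, apply the construction of Lemma 4.3 to $b/\alpha$. Multiplied by $\alpha L$, condition (4.2) is a congruence modulo $\alpha L$ with integer data. Hence all $h$ and all $x_j$ can be taken integral. The point
$$x=\frac1L\sum_{j=1}^Lx_j$$
lies in $K$ and in $b+\alpha H_{\mathbf Z}$. It is therefore a point of $B$ in the prescribed class.

Freeness is tested by one submodular function minimization. A single greedy pass through $W_j$ finds a maximal free set, so at most $\sum_j2^j<4n$ minimizations are needed. The vectors $z$, $a_j$ and $x_j$ require $O(L)$ integral feasibility computations. Each concerns a base polyhedron with some coordinates prescribed, or the intersection of two base polyhedra. These are submodular flow feasibility problems, which can be solved in polynomial time [3]. □

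The same algorithm estimates the covering radius.

**Corollary 4.4.** *For integral $\rho$ given by an oracle, with $\Lambda_2>0$, the covering radius can be approximated within a factor $608L$ in deterministic polynomial time.*

*Proof.* Run Steps 1-1 and 1-2 with $W=V$ and a common value $\delta$ in all rounds. Start from $\delta=1/(76n)$, which succeeds by Lemma 4.2 because $\Lambda_q\ge1$. Double $\delta$ until the first failure. By Lemmas 2.3 and 4.3, success implies $\delta\le4L\Lambda_2$, so only polynomially many runs occur.

Let $\delta$ be the last successful value. Then $\mu\le L/\delta$. Failure at $2\delta$ gives $\tau>1/(152\delta)$, and hence $\mu>1/(608\delta)$. □

## 5 Volumes of Lattice Projections

Let $\varphi:H\to\mathbf R^d$ be linear with $d\ge1$ and $\varphi(H_{\mathbf Z})=\mathbf Z^d$. The integer translates of $\mu\,\varphi(K)$ cover $\mathbf R^d$, so this set has volume at least one. Thus $\mu$ is at least the Kannan–Lovász bound
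$$\mu_{\mathrm{KL}}=\sup_{d,\varphi}\ \bigl(\operatorname{vol}\varphi(K)\bigr)^{-1/d}.$$
The supremum ranges over all such maps. For base polyhedra, the maps given by partitions already determine it up to a constant.

**Theorem 5.1.** *For every base polyhedron $K$ with $\Lambda_2>0$,*
$$\tau/11\le\mu_{\mathrm{KL}}\le608\,\tau.$$
*In particular, $\mu\le836\lceil\log_2n\rceil\,\mu_{\mathrm{KL}}$.*

*Proof.* For a partition $P=\{Y_0,\dots,Y_d\}$, put $\varphi(x)=(x(Y_1),\dots,x(Y_d))$. By (2.2), $\varphi(K)$ lies in an $\ell_1$-ball of radius $2\Lambda(P)$. Hence
$$\operatorname{vol}\varphi(K)\le\frac{(4\Lambda(P))^d}{d!}\le\Bigl(\frac{4e\Lambda(P)}d\Bigr)^d.$$
Since $4e<11$, the lower bound follows.

For the upper bound, let $\varphi$ be any admissible map. Write $\chi_v$ for the unit vector of $v$, and fix $w_0\in V$. The vectors $\varphi(\chi_v-\chi_{w_0})$ span $\mathbf R^d$, so we can choose $d$ independent ones. Let $W$ consist of the corresponding elements and $w_0$. Then $\varphi$ is injective on
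$$H_W=\{x\in H\mid x=0\text{ on }V\setminus W\}.$$

Run the algorithm on $W$ with $\delta_j=\delta:=1/(76\tau)$. It succeeds by Lemma 4.2. Put
$$\theta_j=2^{-(\ell+1-j)},\qquad K_j=\{x\in K\mid x=a_j\text{ on }V\setminus W_j\},$$
and define $C_0=\{0\}$ and $C_j=C_{j-1}+\theta_jK_j$. Since $\sum_j\theta_j<1$, a translate of $C_\ell$ lies in $K$. All points of $C_j$ agree outside $W_j$.

Let $\omega_j$ be the volume of the projection of $C_j$ to the coordinates $W_j\setminus W_0$, with zero-dimensional volume equal to one. By Lemma 4.1, the projection of $C_j$ to $U_j$ contains a cube of side $\theta_j\delta$. Over each point of this cube, the fiber contains a translate of $C_{j-1}$. Fubini's theorem gives
$$\omega_j\ge(\theta_j\delta)^{|U_j|}\,\omega_{j-1}.$$
We have $\sum_j|U_j|=d$ and $2^{\ell-1}\le d$. Therefore
$$\sum_{j=1}^\ell(\ell+1-j)|U_j|=\sum_{i=1}^\ell(|W_i|-1)\le d+2^\ell-2\le3d,$$
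and so $\omega_\ell\ge(\delta/8)^d$.

The coordinates $W\setminus W_0$ identify $H_W$ with $\mathbf R^d$ and $H_W\cap\mathbf Z^V$ with $\mathbf Z^d$. In these coordinates, $\varphi|_{H_W}$ is a nonsingular integer matrix, whose determinant has absolute value at least one. As $C_\ell$ lies in a translate of $H_W$, we conclude that
$$\operatorname{vol}\varphi(K)\ge\omega_\ell\ge(608\,\tau)^{-d}.$$
The last assertion follows from Theorem 2.4 and the lower bound on $\mu_{\mathrm{KL}}$. □

It remains open whether $\mu=O(\tau)$ holds for all base polyhedra. By Theorem 5.1, this is equivalent to asking whether the Kannan–Lovász bound is accurate up to a constant on this class.
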